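\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\avg}{y_{\rm avg}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Almost Optimal Request-Based Averaging\\ without Clocks or Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed averaging problem, each agent of a network holds a number and must find the mean of all the numbers by talking to its neighbors. Request-based gossiping solves the problem deterministically and without global labels, but its analysis assumes that there are no delays. This paper treats a fixed, connected, undirected network with $n$ agents and diameter $D$, whose messages are never lost but suffer arbitrary unknown delays. The agents are identical and can tell their neighbors apart, but know nothing else about the network. We give a deterministic protocol under which every agent has the exact average, and the network is silent, after $\Lambda D$ times the largest delay. Each edge carries at most $\Lambda$ messages, each with at most one real number and $O(\log n)$ bits. Here $\Lambda=2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$. For such agents, both bounds are within a factor $O(\Lambda)$ of the best worst-case bounds on every graph. The protocol averages over trees rather than pairs, and the agents do not detect termination. The main tool is a way of synchronizing searches which needs no symmetry breaking: two searches are tied together only after they have been caught out of step.
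\end{abstract}

\section{Introduction}

Many tasks in estimation, optimization and coordination require a group of agents to agree on the mean of data spread among them \cite{xiao,boyd}. Consider $n>1$ agents at the vertices of a simple, connected, undirected graph $\A$ with $m$ edges and diameter $D$. Agent $i$ holds a real number $y_i$. The {\em distributed averaging problem} asks for a protocol by which every agent obtains
$$\avg=\frac1n\sum_{i=1}^n y_i$$
through messages sent along the edges. Two costs matter, the time and the number of transmissions. The natural targets are about $D$ for the first and about $m$ for the second. Our concern is with deterministic agents which have no global labels.

Three kinds of methods are available to such agents. Linear iterations \cite{xiao} converge asymptotically, and can be accelerated to a time constant of order $n$ if the size of the network is roughly known \cite{olshevsky}. Methods from the theory of anonymous networks give exact or rounded answers in finite time \cite{kranakis,hot,diluna}. If messages may be long, $O(D\log(2n/D))$ synchronous rounds separate any two agents which can be separated at all \cite{hendrickx}. The fast methods of these two kinds use every edge in every round. This lets them tolerate delays, but costs at least of the order of $mD$ transmissions.

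The third kind is gossiping, in which agents average in pairs \cite{boyd}. Deterministic gossiping has to guard against deadlocks, for instance by ordering the agents globally \cite{mehyar}. Liu, Mou, Morse, Anderson and Yu \cite{liu} showed that a local ordering by current values, together with a queue of neighbors, is enough. Their protocol makes at most $5n/2$ transmissions per iteration, and their bound on its time constant is $O(mn^2)$ iterations. They assume that there are no delays, and leave the effect of delays as an open problem.

For agents with distinct labels, the effect of delays is well understood. Awerbuch \cite{aw89} built a shortest path tree in time $O(D^{1+\epsilon})$ with $O(m^{1+\epsilon})$ transmissions. Work on synchronizers \cite{aw85,ap} led to the deterministic construction of Ghaffari and Trygub \cite{gt}, which meets both targets up to polylogarithmic factors. These methods organize the agents into clusters, using labels or random bits. Identical deterministic agents cannot in general do this \cite{angluin}. Delays can in fact be expensive for them. On a ring of known size, computing a sum and then halting takes $O(n\log n)$ transmissions with a common clock, but $\Omega(n^2)$ without one \cite{asw}.

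The purpose of this paper is to show that, when halting is not required, delays and the lack of labels together cost only a factor $n^{o(1)}$. For a fixed graph and reliable transmissions, we obtain the exact average in time $Dn^{o(1)}$ with $mn^{o(1)}$ short messages. The agents need no knowledge of $n$, $D$ or the delays. We know of no earlier deterministic protocol for unlabeled agents which meets both bounds under delays.

The protocol takes three ideas from \cite{liu}: values order the parties which disagree, parties which agree need not interact, and a connected group can be averaged as a whole. The last is only a tool of analysis in \cite{liu}. Here it is actually carried out, so our protocol is not a pairwise gossiping protocol. The new step is to apply the first two ideas to time. Searches which happen to run in step need not be told apart. If one is caught lagging behind another, the lag proves that they are not yet closely tied together, and they are then tied.

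Several other ingredients are borrowed. Searching in nested strips goes back to \cite{ag,aw89}, and repairing a computation after a late message is the principle of \cite{jefferson}. The count which limits the number of repairs is modeled on Haeupler's analysis of deterministic rumor spreading \cite{haeupler}. Eliminating competitors in stages is classical \cite{ghs,asw,das}.

Three protocols are presented, each built on the one before. The first searches the network to a given depth. The second computes the average if that depth is large enough. The third needs no parameters.

\section{Gossiping with Delays}\label{model}

All agents run the same deterministic program. Agent $i$ knows $y_i$ and tells its neighbors apart by a private numbering of its edges. It does not know its index $i$. It maintains an estimate $x_i$ of $\avg$. A nonempty set of agents, possibly all of them, start at time $0$ and are called {\em initiators}. Apart from this, an agent acts only when it receives a message.

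Every message arrives after a finite positive delay, and messages may overtake one another. Local computations are exact and take no time. We list the events in a linear order compatible with time and causality, and the word ``before'' refers to this order. The unit of time is the largest delay, which the agents do not know. A protocol {\em settles} by time $T$ if, from then on, no message is sent and $x_i=\avg$ for all $i$. We do not ask the agents to detect this, since they cannot do so without information about the network \cite{diluna}.

Our last protocol sets some messages aside for later processing. We therefore say that delivery is {\em prompt from time $T$} if, for every $T'\ge T$, each message sent by time $T'$ is processed by time $T'+1$. Statements which do not assume promptness hold even if some messages are never processed. Distance in $\A$ is written $d(\cdot,\cdot)$, and logarithms are to base $2$.

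\subsection{Generalized Gossiping over Trees}

A {\em token} is a record held by an agent. Tokens never move, and an agent may hold many. Each token is either a {\em root} or has a parent token, held by the same agent or by a neighbor. The {\em depth} of a token is the number of edges of $\A$ crossed on the way to it from its root. Tokens at the same agent communicate without transmissions.

A {\em sweep} of a tree of tokens is an echo in the sense of \cite{chang}. A message starts at the top of the tree, and each token passes it at once to its children in the tree. A token acknowledges the message when those children have done so and any other stated conditions are met. The sweep is {\em finished} when the top token can acknowledge it. Only acknowledgments ever wait; the downward message never does.

Suppose that each agent in some set is represented by exactly one token of a tree. One sweep collects the number of these agents and the sum of their $y_i$, and a second gives them their average. This is our form of the generalized gossip of \cite{liu}. It takes time proportional to the depth of the tree, so the main task is to build shallow trees cheaply.

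\subsection{Limits on Performance}

The following standard argument shows that the two targets cannot be beaten on any graph.

\begin{proposition}\label{lower}
Suppose that all agents are initiators and that a protocol makes all estimates converge to $\avg$ on every connected graph. Then on every such graph there is a run with at least $m/2$ transmissions, and a run which does not settle before time $D$.
\end{proposition}

\pf{Proposition \ref{lower}}
Let all delays be $1$, and let simultaneous arrivals be processed in the order of the private numbering. Run the protocol on two copies of $\A$, one with all $y_i=0$ and one with all $y_i=1$. Suppose that an edge $(v,w)$ is unused in both runs. Replace its copies $(v_0,w_0)$ and $(v_1,w_1)$ by $(v_0,w_1)$ and $(v_1,w_0)$, keeping the private numbers. Every agent behaves as before. Then $v_0$ and $w_1$ lie in one connected component but have limits $0$ and $1$, which is impossible. So one of the two runs uses at least $m/2$ edges.

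Next let $d(v,w)=D$. Changing $y_v$ changes $\avg$ but does not affect $w$ before time $D$. In one of the two runs, therefore, the estimate of $w$ is wrong just before that time.
\done

\section{Request-Based Averaging}

The main result concerns Protocol III, which is defined in \S\ref{free}.

\begin{theorem}\label{main}
There is an absolute constant $c$ for which the following holds, with
$$\Lambda=2^{\,c\sqrt{\log n\,\log\log 4n}}.$$
Suppose that all agents follow Protocol III in the model of Section \ref{model}. For every connected graph, all values $y_i$, every nonempty set of initiators and all delays, the protocol settles by time $\Lambda D$, and each edge carries at most $\Lambda$ messages. Each message consists of $O(\log n)$ bits and at most one real number, which is a sum or an average of some of the $y_i$.
\end{theorem}

If the $y_i$ are $b$-bit integers, messages of $O(b+\log n)$ bits thus suffice. If an edge can carry only one message at a time, a message waits for fewer than $\Lambda$ others, so the theorem remains true with $c$ doubled.

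The theorem also covers other functions. For data from a fixed finite alphabet, one run per symbol gives the proportion of agents holding each symbol. Deterministic unlabeled agents with no global information can compute only functions of these proportions \cite{hot}. So every function of such data which they can compute at all can be computed within a constant multiple of the above bounds.

The proof yields one more result.

\begin{theorem}\label{bfs}
Suppose that there is exactly one initiator. Within the bounds of Theorem \ref{main}, Protocol III also provides every other agent with its distance from the initiator and with a neighbor on a shortest path to the initiator.
\end{theorem}

\subsection{A Raw Search}

The simplest way to build a tree is to flood an invitation and let each agent accept the first one it receives. This is cheap, but the tree can be deep. Let $\A$ be a path on $n-1$ vertices together with a hub adjacent to all of them, and start at an end of the path. If the path is at first much faster than the edges at the hub, the tree contains the whole path. If all later delays are $1$, a sweep then takes time of order $n$, although $D\le2$.

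A root could instead advance its search one layer at a time, with a sweep after each layer, but this takes time of order $D^2$. It is faster to advance one strip of layers at a time, and to let the tokens at the frontier search the next strip concurrently. The difficulty is that these smaller searches compete. A fast one may reach an agent by a long route before a slow one arrives by a short route. If the slow one is always turned away, part of the strip may be missed. If it is always admitted, the same edges may be searched many times.

Our remedy is to turn the slow search away, tie it to the fast one, and let it try again. Tied searches keep in step during later tries. We will see that about $\log n$ tries are always enough.

\subsection{A Corrected Search}

Fix integers $L\ge1$, $k\ge2$ and $\tau\ge1$. The search uses three kinds of tokens: {\em coordinators}, {\em probes}, and {\em candidates}, which apply to become coordinators. Each coordinator or candidate has a {\em scale} $j\in\{0,\ldots,L\}$ and an {\em address}
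$$(t_L,i_L,\;t_{L-1},i_{L-1},\;\ldots,\;t_{j+1},i_{j+1}).$$
The entries $t_s\in\{1,\ldots,\tau\}$ are {\em call numbers} and the entries $i_s\in\{0,\ldots,k-1\}$ are {\em steps}. An address is a place in a schedule, not a name, and tokens at many agents may share it. The depth of a token with this address will always be
\begin{equation}\label{depth}
\sum_{s=j+1}^{L} i_s k^{s-1}.
\end{equation}
The roots are the coordinators of scale $L$, and their address is empty. A root is called once, so $t_L=1$. Every other coordinator is called $\tau$ times.

The {\em team} of a coordinator $C$ consists of $C$ and the tokens created in its calls, including the calls nested in them. A sweep of $C$ runs over the tokens which are in its team when the sweep begins, and over the candidates which that sweep creates. The sweeps of $C$ take place one after another and are numbered consecutively through all of its calls.

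\medskip
\noindent{\bf Protocol I:}
An agent which holds no token may at any time create a root and call it. The first call of every coordinator is {\em active}. Rule 5 says which later calls are active.

\begin{enumerate}
\item {\bf Calls of scale $0$:} In its first call, the coordinator sends a message to each neighbor. The neighbor creates a probe as a child of the coordinator and acknowledges. The call returns when all neighbors have acknowledged. Later calls return at once.

\item {\bf Calls of scale $j\ge1$:} Let $C$ have address $\alpha$ and depth $h$. Its call number $t$, whether active or not, consists of the {\em rounds} $(i,s)$, $0\le i<k$, $1\le s\le\tau$, in lexicographic order. Each round is one {\em working sweep} followed by $2\tau$ sweeps which carry no instruction.
\begin{enumerate}
\item If the call is active, the working sweep of round $(i,1)$ creates candidates of scale $j-1$ and address $(\alpha,t,i)$. For $i=0$, one is created as a child of $C$. For $i>0$, one is created as a child of each probe of depth $h+ik^{j-1}$ which joined the team of $C$ in this call. A candidate is held by the same agent as its parent, and rule 3 is applied to it at once.
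\item When the working sweep of round $(i,s)$ reaches a coordinator with address $(\alpha,t,i)$, that coordinator begins its call number $s$. It does not acknowledge the sweep until this call has returned.
\end{enumerate}

\item {\bf Admission:} An agent treats a new candidate $u$ as follows.
\begin{enumerate}
\item If the agent holds a coordinator with the same address or with smaller depth, it erases $u$.
\item Otherwise, if it holds a coordinator $u'$ such that the first entry in which the addresses of $u$ and $u'$ differ is a step, then $u$ {\em collides} with one such $u'$. It stays in its teams as a leaf and is never called. An address and a prefix of it are not regarded as differing in an entry.
\item Otherwise $u$ becomes a coordinator.
\end{enumerate}

\item {\bf Links:} Suppose that $u$ collides with $u'$ and that their addresses first differ in the step $i_p$. For $j\ge p$, let $C_j$ and $C'_j$ be the coordinators of scale $j$ whose teams contain $u$ and $u'$. They have the same address, and $u$ and $u'$ were created in their calls with the same number $t_j$.

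The agent finds the least $j\ge p$ such that $u'$ has not yet received a sweep from a call of $C'_j$ numbered above $t_j$. The value $j=L$ always qualifies. It joins $u$ and $u'$ by a {\em link of scale $j$}, said to be {\em made in call $t_j$}. In all later calls of $C_j$ and $C_j'$, the token $u$ does not acknowledge sweep number $q$ of $C_j$ until $u'$ has received sweep number $q$ of $C'_j$, and conversely.

\item {\bf Repetition:} Call $t+1$ of a coordinator of scale $j$ is active if and only if some candidate which joined its team in call $t$ collided and was given a link of scale $j$. If such a link is made with $j<L$ and $t=\tau$, an {\em overflow} occurs. Overflows and the scales of new links are reported upward in the acknowledgments, and each coordinator passes these reports on when its call returns.
\end{enumerate}

Rule 2a gives (\ref{depth}). By induction on $j$, the team of a coordinator of scale $j$ is a subtree which extends at most $k^j$ edges below it. A probe lies in exactly one team of each scale, and a candidate in exactly one team of each scale above its own. Coordinators with the same address number their sweeps alike, since every call has $k\tau(2\tau+1)$ sweeps. All the rules are local; in particular, the two ends of a link are held by one agent.

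\begin{proposition}\label{search}
Suppose that all agents follow Protocol I, and let $\cS\neq\emptyset$ be the set of agents which ever create a root.
\begin{enumerate}
\item[(a)] Every coordinator has depth less than $n$. Each edge is crossed by at most $2\tau^L$ parent--child pairs and carries at most $16Lk\tau^{L+3}$ messages.
\item[(b)] If an overflow occurs, then $2^\tau\le n$.
\end{enumerate}
Suppose further that all roots are created by time $T$ and that delivery is prompt from time $T$.
\begin{enumerate}
\item[(c)] All calls return by time $T+8L(k\tau)^{L+1}$.
\item[(d)] If there is no overflow and no link of scale $L$, then every agent $w$ with $d(\cS,w)<k^L$ acquires a coordinator of depth $d(\cS,w)$.
\end{enumerate}
\end{proposition}

Two lemmas are needed for part (b). The first shows that a link is evidence of a long lag.

\begin{lemma}\label{lag}
Suppose that $u$ collides with $u'$ and is given a link of scale $j$. At that moment $C_j$ is in a working sweep, with number $q$ say, and $C'_j$ has already finished its sweep number $q+2\tau$.
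\end{lemma}

\pf{Lemma \ref{lag}}
Tokens join a team only during working sweeps, because a nested call holds back the acknowledgment of the sweep which started it. So $C_j$ is in a working sweep of its call $t_j$. It suffices to show that $C'_j$ has begun a later round of its own call $t_j$.

Suppose that $j=p$. The step $i_p$ of $u'$ is larger than that of $u$. Otherwise $u'$ would have smaller depth by (\ref{depth}), and $u$ would have been erased. Hence $u'$ was created in a later round.

Suppose that $j>p$. Then $C_j$ is in round $(i_j,t_{j-1})$, and these two entries are common to both addresses. By the minimality of $j$, the coordinator $C'_{j-1}$ has begun a call with a number $t'>t_{j-1}$. That call was started in round $(i_j,t')$ of $C'_j$, which is a later round.
\done

Now fix an address $\alpha$ of scale $j$, with $1\le j<L$. For $0\le t\le\tau$, let $\mathbb H_t$ be the graph whose vertices are all coordinators which ever have address $\alpha$. Two of them are adjacent if their teams are ever joined by a link of scale $j$ made in a call numbered at most $t$. By rule 3a, $\mathbb H_t$ has at most $n$ vertices.

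\begin{lemma}\label{far}
If a link of scale $j$ made in call $t$ joins the teams of two vertices of $\mathbb H_{t-1}$, then their distance in $\mathbb H_{t-1}$ exceeds $2\tau$.
\end{lemma}

\pf{Lemma \ref{far}}
Every link of scale $j$ is in place before either end receives a sweep from a later call of its coordinator of scale $j$. For $u$ this holds because $C_j$ is still in the call in which the link is made. For $u'$ it holds by the choice of the scale. All sweeps of later calls run over these tokens. The waiting condition in rule 4 therefore gives the following fact. If $E$ and $F$ are adjacent in $\mathbb H_{t-1}$, and $E$ has finished a sweep $q'$ belonging to call $t$, then $F$ has begun its sweep $q'$ and so has finished its sweep $q'-1$.

Consider the moment at which the link in the statement is made, and use the notation of Lemma \ref{lag}. The sweeps $q+1,\ldots,q+2\tau$ belong to call $t$, and $C'_j$ has finished them. If a path of length at most $2\tau$ led from $C'_j$ to $C_j$ in $\mathbb H_{t-1}$, applying the fact along it would show that $C_j$ had finished sweep $q$. But $C_j$ is still in that sweep.
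\done

\pf{Proposition \ref{search}}

(a) The route from a root to a coordinator of depth $h$ contains coordinators of depths $0,1,\ldots,h$, created in this order. By rule 3a they are held by different agents, so $h<n$.

By rules 3a and 3b, two coordinators of scale $0$ at one agent have addresses which first differ in a call number. Each agent thus holds at most $\tau^L$ of them. The only parent--child pairs which cross edges consist of such a coordinator and one of its probes, so at most $2\tau^L$ pairs cross any edge. A pair exchanges two messages when it is formed, and two for each sweep of the $L$ teams of positive scale which contain it. A coordinator makes at most $k\tau^2(2\tau+1)\le3k\tau^3$ sweeps. Each pair therefore exchanges at most $2+6Lk\tau^3\le8Lk\tau^3$ messages.

\smallskip
(b) Fix $\alpha$ as above, and regard a coordinator at which an overflow occurs as active in a call $\tau+1$. We claim that a coordinator which is active in call $t$ has at least $2^{t-1}$ vertices within distance $t-1$ of it in $\mathbb H_{t-1}$.

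This is clear for $t=1$. Let $C$ be active in call $t+1$. A link made in call $t$ joins its team to that of some $C'$. Both $C$ and $C'$ were active in call $t$, since an inactive call creates no tokens. By Lemma \ref{far}, the balls of radius $t-1$ about $C$ and $C'$ in $\mathbb H_{t-1}$ are disjoint. Each has at least $2^{t-1}$ vertices, and both lie within distance $t$ of $C$ in $\mathbb H_t$. This proves the claim. Applied to call $\tau+1$, it gives $2^\tau\le n$.

\smallskip
(c) Put $W_0=2$ and $W_j=k\tau\big(W_{j-1}+2(2\tau+1)k^j\big)$. We prove the following by induction on $j$. If all coordinators which ever have a given address $\alpha$ of scale $j$ begin call $t$ by a time $T_1\ge T$, then they all return from it by time $T_1+W_j$.

This is clear for $j=0$. Let $j\ge1$, and suppose that all these coordinators begin sweep $q$ by a time $T_2\ge T$. The downward messages do not wait, so they reach all their tokens by time $T_2+k^j$. This ends every wait which rule 4 imposes on sweep $q$, because the ends of the links concerned joined their teams in earlier calls.

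If $q$ is the working sweep of round $(i,s)$, we must also wait for the nested calls. Every coordinator with address $(\alpha,t,i)$ is created by one with address $\alpha$. So all of them begin call $s$ by time $T_2+k^j$, and by induction they return by time $T_2+k^j+W_{j-1}$.

The acknowledgments need at most $k^j$ more time. Thus the common deadline advances by $2k^j+W_{j-1}$ for a working sweep and by $2k^j$ for any other sweep. Summing over the call completes the induction. Finally,
$$\frac{W_j}{(k\tau)^j}\le\frac{W_{j-1}}{(k\tau)^{j-1}}+6k\tau,$$
so $W_L\le(2+6Lk\tau)(k\tau)^L\le8L(k\tau)^{L+1}$. When the roots have returned, every other coordinator has completed all $\tau$ of its calls.

\smallskip
(d) A token of depth $h$ at an agent $v$ satisfies $h\ge d(\cS,v)$, and hence
$$h+d(v,w)\ge d(\cS,w).$$
Call the token {\em tight} if equality holds. A root nearest to $w$ is tight. By the triangle inequality, every ancestor of a tight token is tight. Suppose, for a contradiction, that $w$ never holds a tight coordinator.

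Give call $t$ of a coordinator with address $\alpha$ the {\em key} $(\alpha,t)$. Order keys and addresses lexicographically, with a sequence preceding its extensions. Among the active calls of tight coordinators, choose one with the largest key $\gamma$. We first find a tight candidate $u$ whose address $\beta$ exceeds $\gamma$.

If the chosen call has positive scale, take the candidate with address $(\gamma,0)$ which it creates. If it has scale $0$, its coordinator is not at $w$, so it creates a tight probe at a neighbor closer to $w$. This probe has depth at most $d(\cS,w)<k^L$. By (\ref{depth}), some step in $\gamma$ is then less than $k-1$. Let $i_s$ be such a step with $s$ least. The probe lies exactly $(i_s+1)k^{s-1}$ edges below its coordinator of scale $s$. By rule 2a and part (c), it acquires a candidate child with address $(t_L,i_L,\ldots,t_s,i_s+1)$. Take this child as $u$.

Now apply rule 3 to $u$. Its agent holds no coordinator of smaller depth, because $u$ is tight. If $u$ becomes a coordinator, or if the agent already holds a coordinator with address $\beta$, then a tight coordinator has an active call with key $(\beta,1)>\gamma$.

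Otherwise $u$ collides and is given a link of some scale $j$. By hypothesis $j<L$ and $t_j<\tau$, so call $t_j+1$ of $C_j$ takes place and is active. The coordinator $C_j$ is tight, being an ancestor of $u$. Since $\beta$ begins with the address of $C_j$ followed by $t_j$, the key of this call exceeds $\beta$. In every case the choice of $\gamma$ is contradicted.
\done

\subsection{An Averaging Protocol}

Protocol I repairs lags at every scale except the largest. Roots may start at very different times, and no coordinator stands above them. Different roots may also compute different averages. We treat both situations as disagreements. The roots settle them by requests, and the winners search again.

Keep $L$ and $k$ fixed. The next protocol runs in {\em stages} $\ell=1,2,\ldots$, which may overlap in time. Each stage has its own tokens and messages.

\medskip
\noindent{\bf Protocol II:}
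Each initiator creates a root of stage $1$. An agent whose root is {\em promoted} in stage $\ell$ creates a root of stage $\ell+1$. In either case the agent refrains if it already holds a token of the stage concerned. Each root of stage $\ell$ proceeds as follows.

\begin{enumerate}
\item {\bf Search:} It runs Protocol I with $\tau=\ell$ until its call returns. Its {\em index} is the number of its first sweep during which a candidate in its team collided and was given a link of scale $L$. If there is no such sweep, the index is $\infty$. The root is {\em late} if its index is finite and {\em punctual} otherwise.

\item {\bf Gossip:} An agent {\em belongs} to the root of the first token which it held in this stage, and is represented by that token. In particular, the agent holding a root belongs to it. With one sweep, the root computes its {\em value}, the average of the $y_i$ of the agents belonging to it.

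\item {\bf Comparison:} With another sweep, the root announces its index and value. Each agent belonging to it records the value and sends it to all its neighbors. The acknowledgments of this sweep report whether a {\em target} has been found.
\begin{enumerate}
\item If the root is late, each of its candidates which was given a link of scale $L$ waits until the other end has received its own root's announcement. That root is a target if its index is larger.
\item If the root is punctual, each token representing an agent waits until all the agent's neighbors have sent their values. The root to which a neighbor belongs is a target if its value is smaller.
\end{enumerate}

\item {\bf Requests:} If this sweep finishes and reports a target, the root places a request with exactly one target. The request goes down to the token which found the target. It passes to the other end of the link, or to the token representing the neighbor, and then goes up to the target. It states whether its sender is late. Each token passes upward only the first request of each of the two kinds.

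\item {\bf Acceptances:} The root is promoted as soon as one of the following holds.
\begin{enumerate}
\item Its search has returned and has reported an overflow.
\item It has finished step 3 without finding a target, and has received a request.
\item It is punctual and has received a request from a late root.
\end{enumerate}
\end{enumerate}

A wait in step 3b may never end, because a neighbor may never be reached. This is why promotion under 5c does not depend on step 3.

\medskip
\noindent{\bf Transmissions required:} Steps 2 to 4 add at most seven messages for each parent--child pair, and at most four others on each edge. By Proposition \ref{search}(a), stage $\ell$ sends $O(Lk\ell^{L+3})$ messages on each edge.

\medskip
Put $\rho=(k-1)k^{L-1}$ and $\bar\tau=4\log n$. Call a stage {\em exhausted} if it produces a coordinator of depth at least $\rho$, that is, one with $i_L=k-1$. The {\em last stage} is the highest one which ever has a root.

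\begin{proposition}\label{stages}
Suppose that all agents follow Protocol II. Then there are at most $\bar\tau$ stages. If, in addition, all initiators start by time $T$ and delivery is prompt from time $T$, the following statements hold.
\begin{enumerate}
\item[(a)] All activity ends by time $T+16L\bar\tau(k\bar\tau)^{L+1}$.
\item[(b)] If the last stage is exhausted, then $D\ge\rho$.
\item[(c)] If it is not, then in that stage every agent records the value $\avg$, and acquires a coordinator whose depth is the agent's distance from the nearest root.
\end{enumerate}
\end{proposition}

The proof rests on two properties of the requests.

\begin{lemma}\label{few}
In a stage with no overflow, at most two thirds of the roots are promoted.
\end{lemma}

\pf{Lemma \ref{few}}
For each promoted root $P$, choose a root $f(P)$ which placed a request with it, taking a late one if 5c applies to $P$. The map $f$ is injective because each root places at most one request. If $f(P)$ is itself promoted, this must be under 5c, since it found a target. In that case $f(f(P))$ is late and found a target, so it is not promoted. Thus every promoted root is sent to an unpromoted root by $f$ or by $f\circ f$. Both maps are injective, so there are at most twice as many promoted roots as unpromoted ones.
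\done

\begin{lemma}\label{some}
Suppose that delivery is prompt from some time on. If a stage has a late root, then some root of that stage is promoted.
\end{lemma}

\pf{Lemma \ref{some}}
There are finitely many roots, so by Proposition \ref{search}(c) all searches return. All announcements then reach their tokens, and every late root finishes step 3.

Let $q$ be the smallest index. Among the roots with index $q$, let $P$ be the first to finish its sweep $q$. During that sweep a candidate of $P$ was linked at scale $L$ to the team of a root $P'$. By Lemma \ref{lag}, $P'$ finished sweep $q$ before $P$ did. Its index is therefore not $q$, and so is larger than $q$. Hence $P$ finds a target and places a request.

Among the roots which receive a request from a late root, choose one with the largest index. If it is punctual, it is promoted under 5c. If it is late, it finds no target, since otherwise its request would go to a root of still larger index. It is then promoted under 5b.
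\done

\pf{Proposition \ref{stages}}
Each stage has at most $n$ roots. By Proposition \ref{search}(b), there is no overflow in a stage $\ell>\log n$. By Lemma \ref{few}, the number of stages is at most
$$\lfloor\log n\rfloor+1+\frac{\log n}{\log(3/2)}\le4\log n.$$

(a) Suppose that all roots of stage $\ell$ are created by a time $T_1\ge T$. All its searches return by time $T_1+8L(k\bar\tau)^{L+1}$. Step 2 adds at most $2k^L$ to this deadline. The announcements add $k^L$, the exchange of values adds $1$, the acknowledgments add $k^L$, and the requests add $2k^L+1$. These deadlines apply to every message which is ever sent, even if some waits in step 3b never end, because a message is sent as soon as its prerequisites have arrived. So all activity of the stage, including its promotions, ends by time $T_1+16L(k\bar\tau)^{L+1}$. Part (a) follows by induction on $\ell$.

\smallskip
No root is promoted in the last stage, since a promotion implies that the next stage has a root. So this stage has no overflow, and by Lemma \ref{some} it has no link of scale $L$. Proposition \ref{search}(d) applies to it. Let $\cS$ be the set of agents holding its roots.

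(b) Let $w$ hold a coordinator with $i_L=k-1$. By rule 3a of Protocol I, $w\notin\cS$. If $d(\cS,w)<\rho$, then $w$ also holds a coordinator with $i_L<k-1$. Since $t_L=1$, the two addresses first differ in a step, which rule 3 forbids. Hence $D\ge d(\cS,w)\ge\rho$.

(c) If the stage is not exhausted, no agent is at distance exactly $\rho$ from $\cS$, because $\rho<k^L$. So every agent $w$ has $d(\cS,w)<\rho$ and acquires a coordinator of that depth. Every agent therefore belongs to a root, all values are sent, and all roots finish step 3.

Suppose that two neighbors record different values. Then some request is placed. Among the roots which receive a request, choose one with the smallest value. It finds no target and is promoted under 5b, which is impossible. Since $\A$ is connected, all recorded values are equal. They are the averages over the parts of a partition of the agents, so they equal $\avg$.
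\done

\subsection{A Protocol without Parameters}\label{free}

Protocol II succeeds whenever $\rho>D$, so it is natural to try increasing values of $\rho$. However, a stage other than the last may be exhausted merely because of delays. The decision to increase $\rho$ must therefore be revocable.

For $g=1,2,\ldots$, let {\em trial $g$} be a separate copy of Protocol II with
$$L=g,\qquad k=(g+1)^g.$$

\noindent{\bf Protocol III:} Each agent observes the following rules.

\begin{enumerate}
\item {\bf Notices:} On creating a root in stage $\ell$ of trial $g$, it issues a notice that this stage exists. On acquiring a coordinator of depth at least $\rho$ in that stage, it issues a notice that the stage is exhausted. It sends each notice to all its neighbors once, when it first issues or receives it.

\item {\bf Current trial:} It regards trial $g$ as {\em refuted} if it knows of some stage of trial $g$, and knows that the highest such stage is exhausted. Its {\em current trial} is the lowest one which is not refuted. This number can go down as well as up.

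\item {\bf Execution:} An initiator starts trial $g$ the first time that its current trial is at least $g$. An agent sets aside the messages of trials above its current one, and processes them as soon as its current trial is high enough. Notices are never set aside.

\item {\bf Estimates:} Its estimate $x_i$ is the value it has recorded in the highest stage known to it of its current trial. If there is no such value, $x_i=y_i$.
\end{enumerate}

\subsubsection{Convergence Time and Transmissions}

Write $r_g=(g+1)^{g^2}$ for the value of $k^L$ in trial $g$, and $\rho_g$ for the value of $\rho$. With $r_0=1$, we have for all $g\ge1$
\begin{equation}\label{growth}
r_g\le2\rho_g,\qquad r_g=(1+1/g)^{g^2}g^{2g-1}\,r_{g-1}\le e^g g^{2g}\,r_{g-1}.
\end{equation}

\pf{Theorem \ref{main}}
Let $G$ be the least $g$ with $\rho_g\ge n$. Since $\rho_1=1$, we have $G\ge2$. By Proposition \ref{search}(a), no stage of trial $G$ is exhausted, so no higher trial is ever started. Moreover $G^{(G-1)^2}=r_{G-1}<2n$, which gives
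$$G=O\Big(\sqrt{\log n/\log\log 4n}\Big).$$
Call a quantity {\em small} if it is at most $2^{O(\sqrt{\log n\log\log4n})}$. A product of a bounded number of small quantities is small. Uniformly for $g\le G$, the quantities $g$, $\bar\tau$, $k$, $\bar\tau^{\,g}$ and $e^gg^{2g}$ are small.

\smallskip
{\em Transmissions.} There are at most $G$ trials, each with at most $\bar\tau$ stages. A stage sends $O(gk\bar\tau^{\,g+3})$ messages on each edge, and at most four notices. These counts do not assume promptness. The total on each edge is therefore small.

A message between a probe and its parent identifies the pair by the trial, the stage and the parent's address, which is unique at the parent's agent. An address takes $O(\log r_g+g\log\bar\tau)$ bits, and this is $O(\log n)$ by (\ref{growth}). The remaining contents are at most a scale, a sweep number, an index, a count of agents, $O(g)$ flags, and one sum or average. The other messages are shorter. This gives the stated message size.

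\smallskip
{\em Time.} Suppose that from time $T_g$ on, the current trial of every agent is at least $g$. This holds for $g=1$ with $T_1=0$. Then all initiators start trial $g$ by time $T_g$, and delivery in this trial is prompt from that time. By Proposition \ref{stages}(a), the trial has ended, and all its notices have reached all agents, by time
$$T_{g+1}=T_g+16\,g\,k\,\bar\tau^{\,g+2}\,r_g+D.$$
If its last stage is exhausted, then from time $T_{g+1}$ on every current trial is at least $g+1$, and the argument repeats.

Let $g^*\le G$ be the first trial whose last stage is not exhausted. From time $T_{g^*+1}$ on, it is the current trial of every agent, and all estimates equal $\avg$ by Proposition \ref{stages}(c). Higher trials do nothing after this time, except that their outstanding notices spread. So the protocol settles by time $T_{g^*+1}+D+1$.

For $g<g^*$, Proposition \ref{stages}(b) gives $\rho_g\le D$. By (\ref{growth}), it follows that $r_g\le2De^gg^{2g}$ for all $g\le g^*$. Each difference $T_{g+1}-T_g$ is thus at most a small multiple of $D$, and so is the settling time.
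\done

\pf{Theorem \ref{bfs}}
Only the initiator ever creates roots. Let every other agent select a probe of least depth in the highest stage known to it of its current trial. It reports that depth and the neighbor holding the probe's parent.

Once the protocol has settled, the stage in question is the last stage of trial $g^*$. A coordinator of positive depth descends from a probe of the same depth at the same agent. So by Proposition \ref{stages}(c), the reported depth is the agent's distance from the initiator. The parent of the selected probe has depth one less, so the reported neighbor lies on a shortest path.
\done

\section{Concluding Remarks}

On a fixed network with reliable transmissions, deterministic agents with no labels, no clocks and no global knowledge can compute the exact average almost as quickly and cheaply as the graph allows. Deadlocks are avoided by local orderings of two kinds, one by value and one by lateness. Where neither ordering distinguishes two parties, the protocol has no need to distinguish them.

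The factor $\Lambda$ falls short of the polylogarithmic factor known for labeled agents \cite{gt}. The loss arises because the numbers of tries at the different scales multiply. Whether a polylogarithmic factor is possible without labels remains open. The protocol also needs considerably more memory than a queue of neighbors, and it does not cover lost messages or graphs which change with time.

\end{document}
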